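# A Short Proof of Graph Recovery for Smooth-projected Neighborhood Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the graph recovery theorem of Zhao, Roeder and Liu (2012) for high dimensional nonparanormal models. We measure the regression error in units of the smallest true coefficient. A single scalar inequality then shows that no edge is missed, and supplies the noise bound that excludes false edges. No random matrix is inverted, and neither the eigenvalue condition nor the irrepresentable condition is transferred to the sample. The smoothed projection is handled by one rank-one test matrix. The argument covers both Kendall's tau and Spearman's rho, and it reduces the sufficient sample size of that paper from order $s^2\log d/\lambda^2$ to order $s\log d/\lambda^2$.

## 1 Introduction

We study the recovery of the conditional independence graph $\mathcal G$ of a random vector $X=(X_1,\dots,X_d)^T$ from $n$ independent copies, where $d$ may far exceed $n$. For Gaussian data, the edges of $\mathcal G$ are the nonzero off-diagonal entries of the precision matrix. They can be found by the graphical lasso (Yuan and Lin, 2007), or by neighborhood pursuit, which runs one lasso regression per node (Meinshausen and Bühlmann, 2006).

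The nonparanormal model of Liu et al. (2009) requires normality only after unknown monotone transformations of the coordinates. Liu et al. (2012) and Xue and Zou (2012) estimate its latent correlation matrix from ranks. This estimate can be indefinite, so Liu et al. (2012) suggest projecting it onto the positive semidefinite cone before running neighborhood pursuit. Zhao et al. (2012) project in a smoothed elementwise $\ell_\infty$-norm. Their main result, Theorem 4.2, states that each neighborhood is then recovered with high probability under an irrepresentable condition.

The usual proof of such a result is the primal-dual witness argument (Wainwright, 2009): solve the lasso on the true support, and check that this solution is globally optimal. The labor lies in passing from assumptions on the population matrix to the estimated one. Datta and Zou (2017), who treat the lasso after an unsmoothed projection, do this in three stages. They show that the estimated block on the support is invertible, bound the perturbation of its inverse, and bound the perturbation of the irrepresentable matrix. Their proof is our point of comparison. The proof of Zhao et al. (2012) is deferred to an extended version (see Zhao et al., 2014), which we have not been able to consult.

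In this paper we keep the witness and remove all three stages. If the error of the restricted solution is $m$ times the smallest true coefficient, then each of its coordinates is at most $1+m$ times the true one in absolute value. Our noise bound at this solution is therefore at most $1+m$ times the bound at the truth, and the optimality conditions give
$$m\le (5+m)/8 .$$
Thus $m<1$, and both halves of support recovery follow. The only random quantity we have to control is the largest entrywise error of the rank-based estimate.

Several ingredients have precedents. Ravikumar et al. (2011) invert only the population Hessian in their analysis of the graphical lasso, and control the remainder by Brouwer's theorem. As we recall it, the analysis of a columnwise estimator by Liu and Luo (2015) also uses the population inverse and absorbs the remainder; it assumes $s^2\log d=o(n)$, where $s$ is the maximum degree. Cai and Zhang (2018) bound the noise at the true coefficient vector through its $\ell_1$-norm in copula regression. Zhao (2026) obtains estimation rates at sample size $s\log d$ for the normal-score matrix, which needs no projection. What we add is the relative-error argument above and a direct bound on how the smoothed projection acts on a vector.

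Section 2 recalls the model and the rank-based estimates. Section 3 describes the estimator. Section 4 states the recovery results, and Section 5 contains all proofs. Apart from elementary convexity, the only results we quote are Sheppard's formula and McDiarmid's inequality.

## 2 Background

We begin with notation. For a vector $v$, $\|v\|_q$ is the usual $\ell_q$-norm, $v_I$ is the subvector indexed by $I$, and $v_{\setminus j}$ omits entry $j$. Submatrices are written in the same way, and empty vectors and matrices have norm zero. The standard basis vectors are $e_k$. For matrices we write $\|A\|_\infty=\max_k\sum_l|A_{kl}|$, $\|A\|_{\max}=\max_{k,l}|A_{kl}|$, $\langle U,A\rangle=\operatorname{tr}(U^TA)$ and $\|A\|_{\mathsf F}^2=\langle A,A\rangle$. The smallest eigenvalue is $\Lambda_{\min}$. Throughout, $n,d\ge2$.

**Definition 2.1** (Nonparanormal Distribution, Liu et al. (2009)). *Let $\Sigma$ be a positive definite correlation matrix. The vector $X$ is nonparanormal with latent correlation $\Sigma$ if $(f_1(X_1),\dots,f_d(X_d))^T\sim N(0,\Sigma)$ for some non-decreasing functions $f_1,\dots,f_d$.*

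The graph $\mathcal G$ joins $j\ne k$ when $(\Sigma^{-1})_{jk}\ne0$. Let $x^1,\dots,x^n$ be independent copies of $X$, and let $R^i_k$ be the rank of $x^i_k$ in coordinate $k$, minus $(n+1)/2$. Kendall's tau and Spearman's rho are
$$
\widehat\tau_{kl}=\frac{\sum_{i\ne i'}\operatorname{sign}(x^i_k-x^{i'}_k)\operatorname{sign}(x^i_l-x^{i'}_l)}{n(n-1)},\qquad
\widehat\rho_{kl}=\frac{\sum_iR^i_kR^i_l}{\sqrt{\sum_i(R^i_k)^2\sum_i(R^i_l)^2}} .
$$
The nonparanormal SKEPTIC matrix $\widehat S$ has entries $\sin(\pi\widehat\tau_{kl}/2)$, or alternatively $2\sin(\pi\widehat\rho_{kl}/6)$. Everything below holds for either choice. We write
$$\varepsilon=\|\widehat S-\Sigma\|_{\max}.$$

**Lemma 2.2.** *For every $\eta>0$, we have $\mathbb P(\varepsilon>20\eta)\le d^2\exp(-n\eta^2)$.*

Bounds of this form are due to Liu et al. (2012) and Xue and Zou (2012). We include a proof in Section 5.4.

## 3 Smooth-Projected Neighborhood Pursuit

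The method of Zhao et al. (2012) has two steps. The first uses the smoothing of Nesterov (2005). For $\mu>0$, set
$$
\|A\|_{\max}^\mu=\max\Big\{\langle U,A\rangle-\frac\mu2\|U\|_{\mathsf F}^2:\ U\in\mathbb R^{d\times d},\ \sum_{k,l}|U_{kl}|\le1\Big\},
\qquad
\widetilde S\in\operatorname*{argmin}_{S\succeq0}\|\widehat S-S\|_{\max}^\mu. \tag{3.1}
$$
A minimizer exists because $\|A\|^\mu_{\max}\ge\|A\|_{\max}-\mu/2$, and any minimizer may be used. The second step takes $\lambda>0$ and solves, for each node $j$,
$$
\widehat B_{\setminus j,j}\in\operatorname*{argmin}_{b\in\mathbb R^{d-1}}\ b^T\widetilde S_{\setminus j,\setminus j}\,b-2\widetilde S_{\setminus j,j}^T\,b+\lambda\|b\|_1. \tag{3.2}
$$
The estimated neighborhood $\widehat I_j$ is the support of this solution, and $\widehat J_j$ consists of the remaining nodes other than $j$. The graph $\widehat{\mathcal G}$ merges these neighborhoods, by either the "and" or the "or" rule.

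Besides $\widetilde S\succeq0$, we need one fact about the projection.

**Lemma 3.1.** *For all $v\in\mathbb R^d$ and $t\in(0,1]$,*
$$
\|(\widetilde S-\Sigma)v\|_\infty\le\Big(1+\frac1t\Big)\varepsilon\|v\|_1+\frac{t\mu}2\|v\|_\infty. \tag{3.3}
$$

Taking $t=1$ and $v=e_l$ gives $\|\widetilde S-\Sigma\|_{\max}\le2\varepsilon+\mu/2$, which together with Lemma 2.2 implies Theorem 4.1 of Zhao et al. (2012). The advantage of (3.3) over this entrywise bound is that $\mu$ multiplies $\|v\|_\infty$ instead of $\|v\|_1$. The cost of smoothing therefore does not grow with the degree.

## 4 Statistical Properties

Let $I_j$ be the set of neighbors of $j$, and $J_j$ the set of remaining nodes other than $j$. Put $s_j=|I_j|$ and $s=\max_js_j$. The population regression vector $B^*_{\setminus j,j}=(\Sigma_{\setminus j,\setminus j})^{-1}\Sigma_{\setminus j,j}$ equals $-(\Sigma^{-1})_{\setminus j,j}/(\Sigma^{-1})_{jj}$, so its support is $I_j$. Define
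$$
\tau=\min_j\min_{k\in I_j}|B^*_{kj}|,\qquad L_j=1+\|B^*_{\setminus j,j}\|_1 .
$$
For $\tau$ to be defined, $\mathcal G$ must have an edge. Isolated nodes are allowed. Our assumption is that of Zhao et al. (2012); conditions of this kind go back to Meinshausen and Bühlmann (2006) and Zhao and Yu (2006).

**Assumption 1** (Irrepresentable Condition). *For some $\alpha\in(0,1)$, $\delta>0$ and $\psi\in[\delta^{-1},\infty)$, every non-isolated node $j$ satisfies*
$$
\text{(C.1)}\ \ \|\Sigma_{J_jI_j}(\Sigma_{I_jI_j})^{-1}\|_\infty\le\alpha;\qquad
\text{(C.2)}\ \ \Lambda_{\min}(\Sigma_{I_jI_j})\ge\delta,\quad\|(\Sigma_{I_jI_j})^{-1}\|_\infty\le\psi .
$$

Since $\Sigma$ has unit diagonal, $\delta\le1\le\psi$. We abbreviate $\kappa=(1-\alpha)\lambda$. Our first result is deterministic.

**Theorem 4.1.** *Suppose that Assumption 1 holds, $\lambda\le\tau/\psi$ and $\mu\le\kappa/(2\sqrt\psi)$. If $\varepsilon\le\kappa/(80L_j)$, then (3.2) has a solution, and every solution satisfies $\operatorname{sign}(\widehat B_{\setminus j,j})=\operatorname{sign}(B^*_{\setminus j,j})$.*

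Combining this with Lemma 2.2 yields the main theorem of Zhao et al. (2012), with explicit constants. That paper imposes its condition on the smoothing parameter, $\mu\le4\pi\varphi$, in its Theorem 4.1 and does not repeat it afterwards. We write it into the statement.

**Theorem 4.2** (Graph Recovery, Zhao et al. (2012)). *Take $c_1=3\cdot10^{-5}$ and any $c_0>0$. Suppose that Assumption 1 holds, $s_j<n$, $\lambda\le\min\{\tau/\psi,2\}$ and $\mu\le4\pi\varphi$, where*
$$
c_0\sqrt{\frac{\log d}n}\le\varphi\le\min\Big\{1,\frac1{2\psi},\frac{\kappa}{26\psi},\frac{\kappa}{26(\alpha+1)},\frac\tau{14\psi^2},\frac\tau{14\psi}\Big\}. \tag{4.1}
$$
*Then, reading terms with a factor $s_j=0$ as zero,*
$$
\begin{aligned}
\mathbb P(\widehat I_j=I_j,\ \widehat J_j=J_j)\ge1&-s_j^2\exp\Big(-\frac{c_1n\delta^2}{4s_j^2}\Big)-s_j^2\exp\Big(-\frac{c_1n\varphi^2}{s_j^2}\Big)\\
&-(d-s_j)s_j\exp\Big(-\frac{c_1n\varphi^2}{s_j^2}\Big)-d\exp(-c_1n\varphi^2).
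\end{aligned} \tag{4.2}
$$

Of the constraints in (4.1), the proof uses only $\varphi\le\kappa/(26\psi)$. It needs neither $s_j<n$, nor $\lambda\le2$, nor the term of (4.2) involving $\delta$. Since one bound on $\varepsilon$ serves all nodes at once, we also recover the whole graph.

**Corollary 4.3.** *Suppose that Assumption 1 holds with $\alpha$ and $\psi$ fixed, $\lambda\le\tau/\psi$ and $\mu\le\kappa/(2\sqrt\psi)$. If $s\log d/(\lambda^2n)\to0$, then $\mathbb P(\widehat{\mathcal G}=\mathcal G)\to1$.*

This contains Corollary 4.3 of Zhao et al. (2012). That result fixes $\alpha$ and $\psi$, assumes the hypotheses of Theorem 4.2, which imply our bounds on $\lambda$ and $\mu$, and requires $s^2\log d/(\lambda^2n)\to0$.

## 5 Proofs

### 5.1 Proof of Lemma 3.1

The matrix $\Sigma$ is feasible for the projection. Hence every $U$ with $\sum_{k,l}|U_{kl}|\le1$ satisfies
$$
\langle U,\widehat S-\widetilde S\rangle-\frac\mu2\|U\|_{\mathsf F}^2\le\|\widehat S-\widetilde S\|^\mu_{\max}\le\|\widehat S-\Sigma\|^\mu_{\max}\le\varepsilon .
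$$
For $v\ne0$, take $U=\pm t\,e_kv^T/\|v\|_1$. Since $\|v\|_2^2\le\|v\|_1\|v\|_\infty$, we get
$$
|((\widehat S-\widetilde S)v)_k|\le\frac\varepsilon t\|v\|_1+\frac{t\mu}2\|v\|_\infty .
$$
Adding $|((\widehat S-\Sigma)v)_k|\le\varepsilon\|v\|_1$ proves (3.3). $\square$

### 5.2 Proof of Theorem 4.1

Write $I=I_j$ and $J=J_j$. Substitute $v_j=1$ and $v_{\setminus j}=-b$. Up to an additive constant, (3.2) minimizes
$$
F(v)=v^T\widetilde Sv+\lambda\|v_{\setminus j}\|_1\quad\text{over }\{v\in\mathbb R^d:v_j=1\}.
$$
As $\widetilde S\succeq0$, this function is convex and coercive, so all minima below are attained.

Let $v^*$ correspond to $b=B^*_{\setminus j,j}$. Then $v^*_J=0$ and $(\Sigma v^*)_{\setminus j}=0$. These relations give $0\le v^{*T}\Sigma v^*=1-v_I^{*T}\Sigma_{II}v^*_I$, so $\|v_I^*\|_2^2\le\delta^{-1}\le\psi$. Consequently
$$
\|v^*\|_\infty\le\sqrt\psi,\qquad\|v^*\|_1=L_j\le1+\sqrt{s_j\psi}. \tag{5.1}
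$$

**The restricted solution has the right signs.** Let $v$ be any minimizer of $F$ subject to $v_J=0$, and put
$$
h=v-v^*,\qquad m=\|h\|_\infty/\tau,\qquad g=\widetilde Sv,\qquad r=(\widetilde S-\Sigma)v .
$$
The vector $h$ is supported on $I$, where $|v^*_k|\ge\tau$. Hence $|v_k|\le(1+m)|v^*_k|$ for every $k$, and Lemma 3.1 with $t=1/4$ gives
$$
\|r\|_\infty\le(1+m)\Big(5\varepsilon L_j+\frac{\mu\sqrt\psi}8\Big)\le(1+m)\frac\kappa8. \tag{5.2}
$$
The optimality conditions for $v$ read
$$
|g_k|\le\lambda/2,\qquad2g_kv_k+\lambda|v_k|=0\qquad(k\in I). \tag{5.3}
$$
Outside coordinate $j$ we have $g=\Sigma h+r$, so $h_I=(\Sigma_{II})^{-1}(g_I-r_I)$. By (C.2), $\kappa\le\lambda$ and $\psi\lambda\le\tau$,
$$
m\le\frac\psi\tau\Big(\frac\lambda2+(1+m)\frac\kappa8\Big)\le\frac{5+m}8 .
$$
Thus $m<1$. It follows that $\operatorname{sign}(v)=\operatorname{sign}(v^*)$ and, by (5.2), that $\|r\|_\infty<\kappa/4$.

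**Every solution is a restricted solution.** We have $g_J=\Sigma_{JI}(\Sigma_{II})^{-1}(g_I-r_I)+r_J$, so (C.1) gives
$$
\|g_J\|_\infty<\alpha\Big(\frac\lambda2+\frac\kappa4\Big)+\frac\kappa4\le\frac{\alpha\lambda+\kappa}2=\frac\lambda2 .
$$
Let $u$ be any unrestricted minimizer of $F$. Since $\widetilde S\succeq0$, we have $u^T\widetilde Su-v^T\widetilde Sv\ge2g^T(u-v)$. With (5.3), this yields
$$
0\ge F(u)-F(v)\ge\sum_{k\ne j}\big(2g_ku_k+\lambda|u_k|\big)\ge\sum_{k\in J}\big(\lambda-2|g_k|\big)|u_k| .
$$
Hence $u_J=0$. So $u$ is itself a restricted minimizer, and it has the signs of $v^*$. $\square$

### 5.3 Proofs of Theorem 4.2 and Corollary 4.3

For the theorem, $\kappa\ge26\psi\varphi$ gives $\mu\le13\varphi\le\kappa/(2\sqrt\psi)$, so Theorem 4.1 applies. Put $\bar s=\max\{s_j,1\}$. By (5.1), $L_j\le2\bar s\psi$, and so $\kappa/L_j\ge13\varphi/\bar s$. By Lemma 2.2, the failure probability $p$ satisfies
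$$
p\le\mathbb P\Big(\varepsilon>\frac{13\varphi}{80\bar s}\Big)\le d^2\exp\Big(-\frac{2c_1n\varphi^2}{\bar s^2}\Big),
$$
because $(13/1600)^2\ge2c_1$. Therefore $p\le\sqrt p\le d\exp(-c_1n\varphi^2/\bar s^2)$. If $s_j=0$, this is the last term subtracted in (4.2). If $s_j\ge1$, it is at most $ds_j\exp(-c_1n\varphi^2/s_j^2)$, which is the sum of the second and third subtracted terms. $\square$

For the corollary, (5.1) gives $L_j\le2\sqrt{s\psi}$ for all $j$. By Theorem 4.1 and Lemma 2.2,
$$
\mathbb P(\widehat{\mathcal G}\ne\mathcal G)\le\mathbb P\Big(\varepsilon>\frac\kappa{160\sqrt{s\psi}}\Big)\le d^2\exp\Big(-\frac{n(1-\alpha)^2\lambda^2}{3200^2\,s\psi}\Big)\to0.\qquad\square
$$

### 5.4 Proof of Lemma 2.2

We use two classical facts.

* (Sheppard, 1899) If $Y,Y'$ are centered, jointly normal and have correlation $\sigma$, then $\mathbb E[\operatorname{sign}(Y)\operatorname{sign}(Y')]=\frac2\pi\arcsin\sigma$.
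* (McDiarmid, 1989) Let $T$ be a function of $n$ independent variables that changes by at most $c$ when any one of them is changed. Then $\mathbb P(|T-\mathbb ET|\ge y)\le2\exp(-2y^2/(nc^2))$ for $y>0$.

Almost surely the latent Gaussian sample has no ties and has the same ranks as the observed sample. We may therefore take $x^i\sim N(0,\Sigma)$. The diagonals of $\widehat S$ and $\Sigma$ agree, so fix $k\ne l$ and put $\sigma=\Sigma_{kl}$.

For Kendall's tau, let $T=\pi\widehat\tau_{kl}/2$. Changing one observation moves $T$ by at most $2\pi/n$. Moreover $\widehat S_{kl}=\sin T$ and $\mathbb ET=\arcsin\sigma$.

For Spearman's rho, let $T=\pi\widehat\rho_{kl}/3$, so that $\widehat S_{kl}=2\sin(T/2)$. From $R^i_k=\frac12\sum_{i'}\operatorname{sign}(x_k^i-x_k^{i'})$ and $\sum_i(R^i_k)^2=n(n^2-1)/12$, we get
$$
T=\frac{\pi}{n(n^2-1)}\sum_i\sum_{i'\ne i}\sum_{i''\ne i}\operatorname{sign}(x^i_k-x^{i'}_k)\operatorname{sign}(x^i_l-x^{i''}_l).
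$$
One observation enters at most $3(n-1)^2$ terms, so changing it moves $T$ by at most $6\pi/n$. The two differences in a term have correlation $\sigma$ if $i'=i''$, and $\sigma/2$ otherwise. This gives the formula of Moran (1948),
$$
\mathbb ET=2\arcsin\frac\sigma2+\frac2{n+1}\Big(\arcsin\sigma-3\arcsin\frac\sigma2\Big).
$$
The numbers $\arcsin\sigma$ and $3\arcsin(\sigma/2)$ have the same sign and absolute value at most $\pi/2$. The second term is thus at most $\pi/n$ in absolute value.

Since the sine is 1-Lipschitz, in both cases $|\widehat S_{kl}-\sigma|\le|T-\mathbb ET|+\pi/n$. We may assume $\eta\ge1/n$, as otherwise the claimed bound exceeds one. Using $20>6\pi$ and McDiarmid's inequality with $c=6\pi/n$,
$$
\mathbb P(|\widehat S_{kl}-\sigma|>20\eta)\le\mathbb P(|T-\mathbb ET|\ge5\pi\eta)\le2\exp(-n\eta^2).
$$
A union bound over the $d(d-1)/2$ pairs completes the proof. $\square$

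## 6 Conclusion

We have derived the recovery guarantee for smooth-projected neighborhood pursuit from one entrywise deviation bound, one test matrix and one scalar inequality. Comparing the restricted solution with the true coefficients, coordinate by coordinate, makes matrix perturbation estimates unnecessary. It also replaces the degree $s_j$ in the sample size requirement by $L_j\le1+\sqrt{s_j\psi}$, which accounts for the improvement from $s^2$ to $s$.

## References

CAI, T. T. and ZHANG, L. (2018). High-dimensional Gaussian copula regression: Adaptive estimation and statistical inference. *Statistica Sinica* **28** 963–993.

DATTA, A. and ZOU, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics* **45** 2400–2426.

LIU, H., HAN, F., YUAN, M., LAFFERTY, J. and WASSERMAN, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics* **40** 2293–2326.

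LIU, H., LAFFERTY, J. and WASSERMAN, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research* **10** 2295–2328.

LIU, W. and LUO, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *Journal of Multivariate Analysis* **135** 153–162.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge University Press.

MEINSHAUSEN, N. and BÜHLMANN, P. (2006). High-dimensional graphs and variable selection with the lasso. *Annals of Statistics* **34** 1436–1462.

MORAN, P. A. P. (1948). Rank correlation and product-moment correlation. *Biometrika* **35** 203–206.

NESTEROV, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* **103** 127–152.

RAVIKUMAR, P., WAINWRIGHT, M., RASKUTTI, G. and YU, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* **5** 935–980.

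SHEPPARD, W. F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. *Philosophical Transactions of the Royal Society A* **192** 101–167.

WAINWRIGHT, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). *IEEE Transactions on Information Theory* **55** 2183–2202.

XUE, L. and ZOU, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Annals of Statistics* **40** 2541–2571.

YUAN, M. and LIN, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* **94** 19–35.

ZHAO, P. and YU, B. (2006). On model selection consistency of lasso. *Journal of Machine Learning Research* **7** 2541–2563.

ZHAO, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

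ZHAO, T., ROEDER, K. and LIU, H. (2012). Smooth-projected neighborhood pursuit for high-dimensional nonparanormal graph estimation. *Advances in Neural Information Processing Systems* **25** 162–170.

ZHAO, T., ROEDER, K. and LIU, H. (2014). Positive semidefinite rank-based correlation matrix estimation with application to semiparametric graph estimation. *Journal of Computational and Graphical Statistics* **23** 895–922.
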